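# Multi-Step Hamilton-Jacobi Policy Optimization: Global Convergence and a Sharp Noise Law in the Tabular Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamilton-Jacobi (HJ) reinforcement learning replaces sums of rewards by minima and maxima. Its PPO-style algorithms compose these nonlinear backups along sampled trajectories, which breaks policy improvement. We analyze the tabular mirror-descent form of these algorithms, with actor and critic trained on the same $\lambda$-return. The analysis covers the concurrent learning of decomposed values for the **Reach-Always-Avoid** (RAA) and **Reach-Reach** (RR) problems. For deterministic dynamics and a small constant step size, we prove global last-iterate convergence at rate $O(1/T)$ for every $\lambda$, with constants independent of the number of states. If each transition deviates with probability at most $\nu$ and the discount is $\gamma\ge 1/2$, the worst-case long-run loss on RAA, measured against the one-step stochastic Bellman optimum, is
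$$\Theta\Big(\min\Big\{1,\ \frac{\gamma\lambda\nu}{(1-\gamma)(1-\gamma\lambda)}\Big\}\Big).$$
For fixed $\lambda,\nu>0$, finding an approximately stationary policy is also PPAD-hard.

## 1 Introduction

The Safety and Reach-Avoid Bellman equations score a trajectory by its best and worst moments (Fisac et al., 2019; Hsu et al., 2021). Sharpless et al. (2025) showed that the RAA and RR problems decompose into such equations. Their algorithm, DOHJ-PPO, learns all the pieces at once. Like the earlier method of So et al. (2024), it estimates advantages by nesting the HJ backup along a rollout and averaging over rollout lengths with weights proportional to $\lambda^k$.

Sharpless et al. list convergence guarantees and stochastic dynamics as future work. The two questions share an obstacle. A nonlinear backup responds to the whole distribution of the downstream return, while the downstream actor optimizes only its mean. Different states therefore pursue different objectives, and a stochastic policy is enough to bring them into conflict.

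We show that this conflict is harmless in deterministic systems, and we determine its cost under noise up to a constant factor. All results concern the tabular iteration of Section 4.

**Our contributions:**

1. We prove a performance difference inequality for nonlinear multi-step returns. It holds for all monotone contractive backups and for the RAA and RR decompositions (Theorem 1).
2. For deterministic dynamics we deduce global convergence, even with one rollout per state-action pair per iteration (Theorem 2). The exact iteration solves undiscounted RAA and RR to accuracy $\varepsilon$ in polynomially many iterations (Corollary 1).
3. We prove matching upper and lower bounds on the loss due to noise (Theorems 2–4). As $\gamma\to1$, any fixed $\lambda,\nu>0$ can lead to near-certain failure on a task that can be completed surely.
4. We show that finding an approximately stationary policy under noise is PPAD-hard. This holds for the HJ backups and for every normalized family of backups containing a non-affine map (Theorem 5).

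## 2 Related Works

**HJ Policy Optimization.** So et al. (2024) prove convergence to a local optimum for an actor-critic method without the multi-step estimator. Ganai et al. (2023) and Pan et al. (2026) also give asymptotic, local guarantees. Later decomposition results treat temporal logic and adversaries (So et al., 2026; Hirsch et al., 2026), and concern exact value functions. We know of no earlier global guarantee for multi-step HJ returns.

**Policy Gradient Theory.** For sums of rewards, global convergence follows from the performance difference lemma (Kakade and Langford, 2002) and a regret bound at each state (Even-Dar et al., 2009; Geist et al., 2019; Agarwal et al., 2021). We follow that plan and supply a replacement for the lemma. Su et al. (2026) analyze clipped PPO with learned critics for additive returns. Li et al. (2022) treat robust Bellman operators, for which policy improvement remains valid.

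**Non-Cumulative Objectives.** Cui and Yu (2023) and Tang et al. (2025) study general recursive backups. Veviurko et al. (2024) optimize the expected maximum by state augmentation. The multi-step methods of abstract dynamic programming compose operators after taking expectations (Bertsekas, 2022). The estimator studied here composes them inside the expectation.

**Time Inconsistency.** Viewing successive decisions as separate players goes back to Strotz (1955), and Machina (1989) surveys how inconsistent preferences over lotteries can be exploited. Our lower bound uses this idea. Daskalakis et al. (2023) prove PPAD-hardness for stationary equilibria of multi-player stochastic games. Our reduction has one agent and starts from the Pure-Circuit problem of Deligkas et al. (2022).

## 3 Problem Definition

Consider an MDP with finite state and action sets $\mathcal S,\mathcal A$ and transition kernel $P$. It has **noise level** $\nu$ if every pair $(s,a)$ has a nominal successor $f(s,a)$ that occurs with probability at least $1-\nu$. Given $r,q,r_1,r_2:\mathcal S\to[0,1]$, the payoffs of a trajectory are
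$$\text{(RAA)}\quad \min\{\max_t r(s_t),\ \min_t q(s_t)\},\qquad \text{(RR)}\quad \min\{\max_t r_1(s_t),\ \max_t r_2(s_t)\}.$$

We use Theorems 1–3 of Sharpless et al. (2025), which assume $\nu=0$. Let $U_{\rm A}$ and $U_i$ be the maxima of $\min_t q(s_t)$ and $\max_t r_i(s_t)$ over deterministic memoryless policies. The best RAA payoff over all action sequences equals the maximum, over the same policies, of the reach-avoid payoff
$$\max_t\min\{\rho(s_t),\ \min_{j\le t}q(s_j)\}$$
with target $\rho=\min\{r,U_{\rm A}\}$. The same holds for RR with $q\equiv1$ and $\rho=\max\{\min\{r_1,U_2\},\min\{r_2,U_1\}\}$.

For $\gamma\in(0,1)$, the discounted avoid and reach-avoid backups are
$$v\mapsto(1-\gamma)q+\gamma\min\{q,v\},\qquad v\mapsto(1-\gamma)\min\{\rho,q\}+\gamma\min\{q,\max\{\rho,v\}\},$$
with $\rho,q$ evaluated at the current state. The reach backup is the second with $q\equiv 1$. DOHJ-PPO builds the target $\rho$ from the current decomposed critics.

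We treat these cases together. A **layered problem** is an MDP on a finite set of nodes $X=X_1\sqcup\dots\sqcup X_D$ whose transitions stay within layers. Each transition $e=(x,a,x')$ has a backup $\phi_e(v;V)\in[0,1]$, which takes a continuation value $v\ge0$ and a critic $V:X\to[0,\infty)$. We require that for every $e$ and $(\bar v,\bar V)$ there be $\beta\in[0,\gamma]$ and a node $y$ in a layer below $x$ such that
$$\phi_e(\bar v;\bar V)-\phi_e(v;V)\le\beta(\bar v-v)^++(1-\beta)\big(\bar V(y)-V(y)\big)^+\quad\text{for all }(v,V).\tag{1}$$
The last term is omitted in the first layer.

For $D=1$, condition (1) says exactly that $\phi_e$ is nondecreasing and $\gamma$-Lipschitz. The RAA and RR decompositions are layered problems with $D=2$ and one copy of $\mathcal S$ per value function (Lemma 1).

Our benchmark is the unique solution of the one-step equation
$$V^*(x)=\max_aQ^*(x,a),\qquad Q^*(x,a)=\mathbb E_{x'\sim P(\cdot|x,a)}\,\phi_e(V^*(x');V^*).$$
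For RAA, this is the optimal solution of the discounted Stochastic Reach-Avoid Bellman Equation. Write $\Delta(x,a)=V^*(x)-Q^*(x,a)$. The **realized return** of a trajectory $e_0,e_1,\dots$ is $G=\lim_n\phi_{e_0}\circ\dots\circ\phi_{e_n}(0)$, with backups evaluated at $V^*$.

## 4 Multi-Step Returns in HJ-RL

Fix $\lambda\in[0,1]$, a stochastic policy $\pi$ on $X$, and a critic $V$. Roll out $\pi$ from $x_0=x$, and independently draw $K\ge1$ with $\Pr(K>k)=\lambda^k$. The **$\lambda$-return** is
$$Z_x=\phi_{e_0}\circ\dots\circ\phi_{e_{K-1}}\big(V(x_K)\big),$$
with backups evaluated at $V$. For $\lambda=1$ we take the limit $K\to\infty$. Put
$$Q^{\pi,V}(x,a)=\mathbb E[Z_x\mid a_0=a],\qquad B^\pi[V](x)=\mathbb E Z_x .$$
Then $Q^{\pi,V}-V$ is the mean of the generalized advantage estimate (Schulman et al., 2016) in its HJ form.

Starting from $V_0=0$ and uniform $\pi_0$, we iterate
$$Q_k=Q^{\pi_k,V_k},\qquad V_{k+1}(x)=\sum_a\pi_k(a|x)Q_k(x,a),\qquad \pi_{k+1}(a|x)\propto\pi_k(a|x)e^{\eta Q_k(x,a)}.\tag{2}$$
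The actor step exactly maximizes the advantage minus a KL penalty toward $\pi_k$, which is the usual idealization of PPO. All layers are updated concurrently.

The critic in (2) is fitted to the same return as the actor, as is standard in PPO. The pseudocode of Sharpless et al. displays a one-step critic update instead. We do not analyze that mixed variant for $\lambda>0$.

Let $V^\pi$ be the fixed point of $B^\pi$, and let $A^\pi=Q^{\pi,V^\pi}-V^\pi$. A policy is **$\varepsilon$-stationary** if $A^\pi\le\varepsilon$ everywhere, and **stationary** if this holds with $\varepsilon=0$. If (2) converges, its limit is stationary, since otherwise the odds of some action against an action of positive limiting probability would diverge.

## 5 The need for a one-sided analysis

Consider an avoid problem with negligible discounting. A state $w$ with $q=1/2$ leads to a state $u$ with $q=1$. From $u$, three actions lead to absorbing states with $q=0$, $1/2$ and $1$.

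Change the policy at $u$ from $(0,1,0)$ to $(0.4,0,0.6)$. This raises $V^\pi(u)$ from $0.5$ to $0.6$, but lowers $V^\pi(w)$ from $0.5$ to $0.5-0.2\lambda$. The state $w$ suffers the downside of the lottery, and its minimum removes the upside. Policy improvement thus fails even with deterministic dynamics.

Our substitute is the observation that, in a deterministic system, *no sampled return exceeds $V^*$*, provided the critic does not. Relative to $V^*$ there is no upside to remove. Under noise we raise $V^*$ just enough that this remains nearly true. The amount is governed by the **noise index**
$$\kappa=\frac{\gamma\lambda\nu}{(1-\gamma)(1-\gamma\lambda)}.$$

## 6 Global Convergence by a Performance Difference Inequality

Throughout, $H=D/(1-\gamma)$. All proofs are in the appendix.

### 6.1 The inequality

**Theorem 1.** *Consider a layered problem with noise level $\nu$, and fix $\lambda$. There are actions $\bar a(y)$ and weights $\mu_x(y)\ge0$ with $\sum_y\mu_x(y)\le H$ such that, for every policy $\pi$ and node $x$,*
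$$V^*(x)-V^\pi(x)\le\sum_y\mu_x(y)\,A^\pi(y,\bar a(y))+2D\kappa .$$

Neither $\bar a$ nor $\mu$ depends on $\pi$. For RAA and RR, $\mu_x$ counts the expected visits of a reference rollout that starts in the composed layer and, at a random time, restarts in a decomposed layer from its current state. This is the pattern of the *coupled resets* in DOHJ-PPO.

### 6.2 Convergence of the iteration

**Theorem 2.** *Run (2) on a layered problem with noise level $\nu$ and step size $0<\eta\le1/(2H)$. Let $C=2H(1+\eta^{-1}\log|\mathcal A|)$. The following hold for all $x$ and $T\ge1$.*

*(a) For every $\lambda$ and $\nu$,*
$$\frac1T\sum_{k=1}^T|V^*(x)-V_k(x)|\le\frac CT+5D\kappa .$$

*(b) If $\nu=0$ or $\lambda=0$, then $V_k\to V^*$ and*
$$\pi_T(a|x)\le|\mathcal A|^{-1}\exp\big(-\eta\,(T\Delta(x,a)-C)\big).$$
*If $\nu=0$, the expected realized return of $\pi_T$ from $x$ is at least $V^*(x)-\frac{C+1/\eta}{(1-\gamma)T}$.*

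*(c) Let $\nu=0$, and replace each $Q_k(x,a)$ in (2) by one freshly sampled $\lambda$-return. Then $\sum_{k\ge1}\mathbb E|V^*(x)-V_k(x)|\le C$. Almost surely, $V_k\to V^*$ and $\pi_k(a|x)\to0$ whenever $\Delta(x,a)>0$.*

With $\eta=1/(2H)$ we have $C=2H+4H^2\log|\mathcal A|$, which depends neither on $\lambda$ nor on the number of states. No separation of time scales is needed between actor and critic, or between layers.

### 6.3 The undiscounted RAA and RR problems

**Corollary 1.** *Consider an RAA or RR problem with $\nu=0$ and $n$ states, and let $\varepsilon\in(0,1)$. Run (2) with any $\lambda$, with $\gamma=1-\varepsilon/(5n)$ and $\eta=1/(2H)$, for $T\ge25nC/\varepsilon^2$ iterations. Let each actor play a most likely action. From every state, following the composed actor for some $t<n$ steps and then one decomposed actor forever gives a payoff within $\varepsilon$ of the best over all action sequences.*

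For $|\mathcal A|\ge2$, this requires $O(n^3\varepsilon^{-4}\log|\mathcal A|)$ iterations. The switch can be found by simulating at most $2n$ candidates.

## 7 Stochastic Dynamics

### 7.1 Guarantees for stationary policies

**Theorem 3.** *Let $\pi$ be stationary for a layered problem with noise level $\nu$. Then $V^\pi\ge V^*-2D\kappa$, and its realized return from any $x$ satisfies*
$$\mathbb E\,(V^*(x)-G)^+\le\frac{5H\nu}{1-\gamma\lambda}.$$
*If all backups are convex in $v\in[0,1]$, as in RR, then $V^\pi\ge V^*$ at every noise level.*

### 7.2 The noise index is sharp

**Theorem 4.** *Let $\lambda,\nu\in(0,1]$. The problems below are RAA problems with two actions and noise level $\nu$, and the convergence claims hold for every $\eta>0$.*

*(a) For every $\gamma\in[1/2,1)$ there are a problem and a composed node $x$ such that the composed layer of (2) converges, and both the limiting critic and the expected realized return of the limiting policy are at most*
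$$V^*(x)-2^{-16}\min\{1,\kappa\}.$$

*(b) For every $\varepsilon\in(0,1/4)$ and all $\gamma$ sufficiently close to $1$, there are a problem and an initial state with the following properties.*

- *Both actors converge to a policy whose undiscounted RAA payoff is at most $\varepsilon$ with probability at least $1-\varepsilon$.*
- *Any policy that uses only actions with $\Delta=0$ has payoff at least $1-2\varepsilon$ surely.*

Theorems 2(a) and 4(a) give the law stated in the abstract. For the typical values $\gamma=0.999$ and $\lambda=0.95$, we have $\kappa\approx1.9\times10^4\,\nu$.

The construction chains the example of Section 5. Each state accepts a slightly favorable lottery, and its predecessor removes the upside. The resulting lower value makes a still worse lottery acceptable further upstream. By Theorem 3, this cannot happen in RR.

### 7.3 Stationary policies are hard to find

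Call a family $\Phi$ of nondecreasing $\gamma$-Lipschitz maps of $[0,1]$ into itself **normalized** if every $c\in[0,1]$ is fixed by some member. The HJ backups are normalized, as are the discounted maxima $v\mapsto\max\{r,\gamma v\}$.

**Theorem 5.** *Fix $\gamma\in(0,1)$ and $\lambda,\nu\in(0,1]$. For each class below there is a constant $\varepsilon>0$ such that finding an $\varepsilon$-stationary policy is PPAD-hard, with two actions and noise level $\nu$.*

*(a) Single-layer problems with backups from a suitable finite subset of $\Phi$, for any normalized $\Phi$ containing a non-affine map.*

*(b) Reach problems and avoid problems with state-dependent $r$ or $q$, and hence RAA and RR.*

Non-affinity is necessary in (a). Affine backups commute with expectation, so their stationary policies are the optimal policies of an ordinary discounted MDP.

### 7.4 An estimator without the loss

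The bad stationary policies disappear if the critic, rather than the sampled future, decides which branch of a backup is active. This idea is familiar from optimal stopping (Longstaff and Schwartz, 2001). Define
$$\delta_t=\phi_{e_t}(V(x_{t+1});V)-V(x_t),\qquad \hat A=\sum_{t\ge0}\lambda^t c_0\cdots c_{t-1}\,\delta_t,$$
where $c_t\in[0,\gamma]$ depends only on $e_t$ and $V$. The natural choice is the slope of the backup at $V(x_{t+1})$.

**Proposition 1.** *Suppose that under $\pi$ we have $\mathbb E[\hat A\mid x_0=x]=0$ and $\mathbb E[\hat A\mid x_0=x,a_0=a]\le0$ for all $x,a$. Then $V=V^*$ and $\pi$ uses only actions with $\Delta=0$, for any $\lambda$ and $\nu$.*

This identifies the stationary points of the modified method. We do not prove that it converges for $\lambda>0$.

## 8 Conclusions

In its tabular form, multi-step HJ policy optimization converges globally on deterministic systems, including when decomposed values are learned concurrently. Under noise, its worst-case loss on RAA has order $\min\{1,\kappa\}$, and its stationary policies are hard to compute. The limits $\nu\to0$ and $\gamma\to1$ therefore do not commute in the worst case.

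Our benchmark under noise is the one-step value $V^*$, which generally differs from the best expected payoff of a history-dependent policy. Clipping and function approximation are not covered. Theorem 1 holds for every policy and may serve as a starting point for both.

# Appendix

## Proof Notation

By (1), each backup is nondecreasing, is $\gamma$-Lipschitz in $v$, and depends on $V$ only through lower layers. Let $B[V](x)=\max_a\mathbb E\,\phi_e(V(x');V)$.

The operators $B$, $B^\pi$ and $B+b$, for a constant $b\ge0$, are monotone. Each is a $\gamma$-contraction on a layer once the lower layers are fixed. By induction on layers, each has a unique fixed point and obeys the **comparison principle**: if it maps $V$ below $V$, its fixed point lies below $V$, and likewise above.

Since $K$ is geometric,
$$Z_x=\phi_{e_0}(Y_{x_1};V),\tag{3}$$
where, given $e_0$, the variable $Y_{x_1}$ equals $V(x_1)$ with probability $1-\lambda$ and is otherwise a fresh copy of $Z_{x_1}$.

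For a bounded random variable $W$, write $\operatorname{dev}W=\mathbb E(W-\mathbb EW)^+=\frac12\mathbb E|W-\mathbb EW|$. If $W,W'\in[0,1]$ agree with probability at least $1-\nu$, the triangle inequality gives
$$\operatorname{dev}W\le\operatorname{dev}W'+\nu.\tag{4}$$

## A Proof of the Performance Difference Inequality

**Lemma 1.** *The RAA and RR backups satisfy (1).*

*Proof.* The first-layer backups are nondecreasing and $\gamma$-Lipschitz. A composed backup is a reach-avoid backup with a target of the form $\rho(V)=\max_j\min\{c_j,V(y_j)\}$. Choose $y=y_j$ with $j$ attaining $\rho(\bar V)$. Then $\rho(\bar V)-\rho(V)\le(\bar V(y)-V(y))^+$.

If $\rho(\bar V)\ge\bar v$, then $\phi(\bar v;\bar V)=\min\{\rho(\bar V),q\}$ and $\phi(v;V)\ge\min\{\rho(V),q\}$. So (1) holds with $\beta=0$.

Otherwise, use $\phi(v;V)\ge(1-\gamma)\min\{\rho(V),q\}+\gamma\min\{q,v\}$, which is an equality at $(\bar v,\bar V)$. So (1) holds with $\beta=\gamma$. ∎

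Let $b=\gamma\lambda\nu/(1-\gamma\lambda)$, so that $bH=D\kappa$. Let $\bar V$ be the fixed point of $B+b$. Put $t_e=\phi_e(\bar V(x');\bar V)$ and $\bar Q(x,a)=\mathbb E[t_e\mid x,a]$. Let $\bar a(x)$ maximize $\bar Q(x,\cdot)$, so that $\bar V(x)=\bar Q(x,\bar a(x))+b$.

**Lemma 2.** *If $V\le\bar V$, then for every $\pi,x,a$,*
$$\gamma\,\mathbb E\,(Y_x-\bar V(x))^+\le b,\qquad Q^{\pi,V}(x,a)\le\bar Q(x,a)+b\le\bar V(x).$$

*Proof.* Let $\omega=\max_x\mathbb E(Z_x-\bar V(x))^+$. Since $V\le\bar V$, we have $\mathbb E(Y_x-\bar V(x))^+\le\lambda\omega$. By (3),
$$Z_x\le t_{e_0}+\gamma\,(Y_{x_1}-\bar V(x_1))^+.\tag{5}$$
Given $a_0$, the variable $t_{e_0}$ has mean at most $\bar V(x)$ and equals a constant with probability at least $1-\nu$. So (4) gives $\mathbb E(t_{e_0}-\bar V(x))^+\le\nu$.

Now (5) yields $\omega\le\nu+\gamma\lambda\omega$, so $\gamma\lambda\omega\le b$. This proves the first claim. Taking expectations in (5) given $a_0=a$ proves the second. ∎

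For each $e=(x,\bar a(x),x')$, take $\beta_e,y_e$ from (1) at $(\bar V(x'),\bar V)$. Define nonnegative matrices by
$$(M_0w)(x)=\mathbb E[\beta_e\,w(x')],\qquad (M_1w)(x)=\mathbb E[(1-\beta_e)\,w(y_e)],\qquad M=M_0+M_1,$$
where $x'\sim P(\cdot|x,\bar a(x))$ and the rows of $M_1$ in the first layer are zero. The row sums of $M$ are at most $1$. Let $h(x)=i/(1-\gamma)$ for $x\in X_i$.

**Lemma 3.** *We have $Mh\le h-1$. The matrix $\mu=\sum_{j\ge0}M^j$ has row sums at most $H$, and $0\le\bar V-V^*\le bH$.*

*Proof.* Moving down a layer lowers $h$ by at least $1/(1-\gamma)$, and $h=1/(1-\gamma)$ on the first layer. Hence $Mh\le h-\mathbb E[1-\beta_e]/(1-\gamma)\le h-1$. Iterating gives $\mu\mathbf 1\le h\le H$.

Comparison gives $\bar V\ge V^*$. By (1), $\bar V-V^*\le b+M(\bar V-V^*)$, and iterating gives the last bound. ∎

**Lemma 4.** *Let $V\le\bar V$, $d=\bar V-V$ and $d'=\bar V-B^\pi[V]$. Then*
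$$\bar V(x)-Q^{\pi,V}(x,\bar a(x))\le2b+M_0\big((1-\lambda)d+\lambda d'\big)(x)+M_1d(x).$$

*Proof.* By (3) and (1), the left side equals
$$b+\mathbb E[t_e-\phi_e(Y_{x'};V)]\le b+\mathbb E\big[\beta_e(\bar V(x')-Y_{x'})^+\big]+M_1d(x).$$
For fixed $x'$, the identity $z^+=z+(-z)^+$ gives
$$\mathbb E(\bar V(x')-Y_{x'})^+=(1-\lambda)d(x')+\lambda d'(x')+\mathbb E(Y_{x'}-\bar V(x'))^+.$$
By Lemma 2, $\beta_e$ times the last term is at most $b$. ∎

*Proof of Theorem 1.* Lemma 2 gives $B^\pi[\bar V]\le\bar V$, so $V^\pi\le\bar V$. Apply Lemma 4 with $V=V^\pi$, for which $d'=d$. With $\alpha(y)=A^\pi(y,\bar a(y))$, it reads $d\le\alpha+2b+Md$. Hence
$$V^*-V^\pi\le d\le\mu\alpha+2bH.$$
Take $\mu_x$ to be row $x$ of $\mu$. ∎

## B Proof of the Convergence Theorem

We use the Hedge bound of Freund and Schapire (1997). For losses $\ell_k\in[0,1]^{\mathcal A}$, uniform $\pi_0$ and $\pi_{k+1}\propto\pi_ke^{-\eta\ell_k}$, every action $a$ satisfies
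$$\sum_{k<T}\langle\pi_k,\ell_k\rangle\le\frac{\eta\sum_{k<T}\ell_k(a)+\log|\mathcal A|}{1-e^{-\eta}}\le(1+\eta)\Big(\sum_{k<T}\ell_k(a)+\frac{\log|\mathcal A|}\eta\Big).\tag{6}$$
The outer inequality remains true if a nonnegative constant is added to all losses.

*Proof of Theorem 2.* (a) By Lemma 2 and induction, $V_k\le\bar V$ and $Q_k(x,a)\le\bar V(x)$. Define
$$d_k=\bar V-V_k,\qquad\ell_k(x,a)=\bar V(x)-Q_k(x,a),\qquad S=\sum_{k=1}^Td_k,\qquad L(x)=\sum_{k<T}\ell_k(x,\bar a(x)).$$
The losses $\min\{\bar V(x),1\}-Q_k(x,\cdot)$ lie in $[0,1]$, and $\ell_k(x,\cdot)$ exceeds them by a nonnegative constant. Since $\langle\pi_k,\ell_k\rangle=d_{k+1}$, inequality (6) gives
$$S\le(1+\eta)(L+\eta^{-1}\log|\mathcal A|).$$

Also $\sum_{k<T}d_k=S+V_T-V_0\le S+1$. Summing Lemma 4 therefore gives $L\le2bT+MS+1$. With $c=2bT+1+\eta^{-1}\log|\mathcal A|$, we obtain
$$L+\eta^{-1}\log|\mathcal A|\le MS+c,\qquad S\le(1+\eta)(MS+c).\tag{7}$$

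Let $\zeta=\max_xS(x)/h(x)$. Lemma 3 gives $MS\le\zeta(h-1)$. At a maximizing node, (7) then yields $\zeta(1+\eta-\eta h)\le(1+\eta)c$. Since $\eta h\le1/2$, we get $\zeta\le2c$. Hence
$$S\le2Hc,\qquad L+\eta^{-1}\log|\mathcal A|\le2Hc,\qquad\text{where }2Hc=C+4bHT.\tag{8}$$
Finally, $|V^*-V_k|\le d_k+bH$ by Lemma 3.

(b) Now $b=0$ and $\bar V=V^*$. By (8), the errors $d_k\ge0$ are summable, so $V_k\to V^*$. Lemma 2 gives $\ell_k\ge\Delta$, so
$$\pi_T(a|x)\le\frac{\pi_T(a|x)}{\pi_T(\bar a(x)|x)}\le\exp\big(-\eta T\Delta(x,a)+\eta L(x)\big).\tag{9}$$
Together with (8), this is the stated bound. It implies $\Pr_{a\sim\pi_T}(T\Delta>C+z)\le e^{-\eta z}$ for $z\ge0$. Thus $\mathbb E_{a\sim\pi_T}\Delta(x,a)\le(C+1/\eta)/T$ at every node.

If $\nu=0$, every transition satisfies $\phi_e(V^*(x');V^*)=V^*(x)-\Delta(x,a)$. Monotonicity and the Lipschitz bound then give, along every trajectory,
$$0\le V^*(x_0)-G\le\sum_t\gamma^t\Delta(x_t,a_t).\tag{10}$$
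Taking expectations finishes (b).

(c) If $V_k\le V^*$, the same monotonicity shows that every sampled return from $(x,a)$ is at most $Q^*(x,a)$. Thus $V_k\le V^*$ for all $k$, and the sampled losses lie in $[\Delta(x,a),1]$. So (6) and (9) hold on every sample path.

Conditionally on the past, the sampled $Q_k$ and $V_{k+1}$ have means $Q^{\pi_k,V_k}$ and $B^{\pi_k}[V_k]$. Lemma 4 therefore holds in expectation, and (7) and (8) hold for $\mathbb ES$ and $\mathbb EL$. Letting $T\to\infty$ gives the stated bound and shows that $S$ and $L$ stay bounded almost surely. The remaining claims follow from this and (9). ∎

*Proof of Corollary 1.* Let $\delta=n(1-\gamma)=\varepsilon/5$. Consider a trajectory of a deterministic memoryless policy in one layer. Let $U$ be its undiscounted avoid or reach-avoid payoff, with targets evaluated at $V^*$. The extremum defining $U$ is attained at some $t<n$.

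Each discounted backup differs from its undiscounted version by at most $1-\gamma$. It is larger for avoid and smaller for reach-avoid. Moreover, an avoid backup is at most $q$, and a reach-avoid backup is at least $\min\{\rho,q\}$. Unrolling up to time $t$ gives
$$U\le G\le U+\delta\quad\text{(avoid)},\qquad U-\delta\le G\le U\quad\text{(reach-avoid)}.\tag{11}$$

Let OPT be the best payoff. By (10) and (11), the first layer of $V^*$ is at least $U_{\rm A}-\delta$, or $U_i-\delta$. The composed targets are therefore at most $\delta$ below those of Section 3. By the decomposition theorems, (10) and (11), the composed value is at least $\text{OPT}-2\delta$.

A most likely action has probability at least $1/|\mathcal A|$, so it has $\Delta\le C/T$ by Theorem 2(b). By (10), each actor realizes a return of at least $V^*-\delta$. The composed actor thus attains a reach-avoid payoff of at least $\text{OPT}-3\delta$ at some $t<n$.

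At that time, switch to the decomposed actor whose term attains the target. By (11), its undiscounted payoff is at most $2\delta$ below its entry of $V^*$. The whole trajectory has payoff at least $\text{OPT}-5\delta$. ∎

## C Proofs for Stationary Policies

**Lemma 5.** *If $\phi$ is nondecreasing and $\gamma$-Lipschitz, then $\operatorname{dev}\phi(Y)\le\gamma\operatorname{dev}Y$.*

*Proof.* Let $I$ be the indicator of $\phi(Y)>\mathbb E\phi(Y)$. Both $I$ and $\gamma Y-\phi(Y)$ are nondecreasing functions of $Y$, so their covariance is nonnegative. Hence
$$\operatorname{dev}\phi(Y)=\operatorname{Cov}(\phi(Y),I)\le\gamma\operatorname{Cov}(Y,I)\le\gamma\operatorname{dev}Y.\qquad∎$$

*Proof of Theorem 3.* The first claim follows from Theorem 1. Write $V=V^\pi$ and $\sigma=\max_x\operatorname{dev}Z_x$.

By stationarity, $\mathbb E[Z_x\mid a_0=a]=V(x)$ for every action $a$ that $\pi$ uses. So $\operatorname{dev}Z_x$ is the average of the deviations conditional on $a_0$. Also $\operatorname{dev}Y_x=\lambda\operatorname{dev}Z_x$. Apply (4) to compare (3) with the nominal transition, and then apply Lemma 5. This gives $\sigma\le\nu+\gamma\lambda\sigma$, so
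$$\sigma\le\nu',\qquad\text{where }\nu'=\nu/(1-\gamma\lambda).$$

For an action $a$ that $\pi$ uses, with nominal transition $e=(x,a,x')$, it follows that
$$V(x)\le\nu+\mathbb E\phi_e(Y_{x'};V)\le\nu+\gamma\lambda\sigma+\phi_e(V(x');V)\le\nu'+\phi_e(V(x');V).$$
Let $G'$ be the realized return with backups evaluated at $V$, and let $R=\max_x\mathbb E(V(x)-G')^+$. A non-nominal first step contributes at most $\nu$ to this expectation. Hence $R\le\nu+\nu'+\gamma R$, and $R\le2H\nu'$.

Since $V\le\bar V\le V^*+bH$, induction with (1) gives $G'\le G+bH$. Therefore
$$\mathbb E(V^*(x)-G)^+\le2bH+2H\nu'+bH\le5H\nu'.$$

If the backups are convex, then (3) and Jensen's inequality give $V(x)\ge Q^{\pi,V}(x,a)\ge\mathbb E\phi_e(V(x');V)$ for all $a$. So $V\ge B[V]$, and comparison gives $V\ge V^*$. ∎

*Proof of Proposition 1.* We have $\hat A=\delta_0+\lambda c_0\hat A'$, where $\hat A'$ is the estimator started at $x_1$. By hypothesis, $\hat A'$ has mean zero given $e_0$. Hence $\mathbb E[\hat A\mid x,a]=\mathbb E[\delta_0\mid x,a]$. These numbers are nonpositive and average to zero under $\pi$. So $B[V]=V$, and $\pi$ uses only maximizing actions. ∎

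## D Proof of the Lower Bound

**The construction.** Choose integers $m,N\ge1$, a probability $0<p\le\nu$, and a margin $0<g<\gamma^m$. The constants $c_i\in[0,1]$ are fixed below. For $1\le i\le N$, the states are as follows.

| State | $r$ | $q$ | Transition |
|---|---|---|---|
| $\top$ | $1$ | $1$ | absorbing |
| $w_0$ | $g$ | $g$ | absorbing |
| $w_i$ | $0$ | $g$ | to $u_i$ |
| $u_i$, action *go* | $0$ | $1$ | to $w_{i-1}$ |
| $u_i$, action *bet* | $0$ | $1$ | to $\top$ with probability $p$, else to $z_{i,1}$ |
| $z_{i,j}$, $1\le j<m$ | $c_i$ | $1$ | to $\top$ with probability $p$, else to $z_{i,j+1}$ |
| $z_{i,m}$ | $c_i$ | $c_i$ | absorbing |

The two actions differ only at the states $u_i$. The initial state is $w_N$.

Every state reachable from a state $s$ has $q\ge r(s)$. By induction, the avoid critic satisfies $V_k(s)\ge(1-\gamma^k)r(s)$, and likewise its optimal value is at least $r(s)$. The composed targets therefore converge to $r$, and they equal $r$ at $V^*$.

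With target $r$, the composed backups are:

- $\gamma\min\{g,v\}$ at $w_i$;
- $\gamma v$ at $u_i$;
- $(1-\gamma)c_i+\gamma v$ at $z_{i,j}$ for $j<m$, on the relevant range $v\ge c_i$;
- the constant $r(s)$ at each absorbing state $s$.

Always choosing *go* shows that $V^*(w_i)\ge\gamma^{2i}g$. Define
$$\theta=\sum_{j=0}^{m-1}p(1-p)^j\gamma^j\le mp,\qquad\tau=\sum_{j=0}^{m-1}p(1-p)^j\lambda^{j+1}(\gamma^{j+1}-g)>0.$$

**Lemma 6.** *The $c_i$ can be chosen so that the composed actor converges to always betting, and the limiting values $v_i$ of the states $w_i$ satisfy $v_0=g$ and*
$$v_i\le\max\{\gamma^2v_{i-1}-\gamma\tau/2,\ \theta\}.\tag{12}$$
*The expected realized return from $w_i$ obeys the same bound.*

*Proof.* Let $V$ be the composed value of always betting, with target $r$, and let $v_i=V(w_i)\le g$. The number $v_i$ depends on $c_i$ but on no other $c_j$.

If a bet jumps to $\top$ on its $(j+1)$-st step, the full return from $u_i$ is $\gamma(c_i+(1-c_i)\gamma^j)\ge\gamma^{j+1}$. If it never jumps, the return is $\gamma c_i$. The backups at $u_i$ and $z_{i,j}$ are affine, so
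$$Q(u_i,\textit{bet})=\gamma\big(c_i+(1-c_i)\theta\big),\qquad Q(u_i,\textit{go})=\gamma v_{i-1}.$$

For $i=1,2,\dots$, let $c_i$ be the least number in $[0,1]$ with $Q(u_i,\textit{bet})\ge\gamma v_{i-1}+\tau/2$. The number $1$ qualifies, because $\tau\le\gamma-g\le\gamma(1-g)$. Then
$$V(u_i)=\max\{\gamma v_{i-1}+\tau/2,\ \gamma\theta\}.$$

With probability $p(1-p)^j\lambda^{j+1}$, the jump occurs on step $j+1$ and $Y_{u_i}$ looks far enough ahead to include it. Hence $\mathbb E(Y_{u_i}-g)^+\ge\tau$, and
$$v_i=\gamma\,\mathbb E\min\{g,Y_{u_i}\}=\gamma\big(V(u_i)-\mathbb E(Y_{u_i}-g)^+\big)\le\gamma\big(V(u_i)-\tau\big).$$
This gives (12). The same computation applies to the realized return from $u_i$, which has mean $V(u_i)$ and includes every jump.

For convergence, note that the composed backups converge uniformly, and that the graph is acyclic apart from its absorbing states. Proceed backward along the graph. Once the critic and the policy have converged at all later states, $Q_k$ converges at the current state. At $u_i$, the limit of $Q_k(u_i,\textit{bet})-Q_k(u_i,\textit{go})$ is at least $\tau/2$. So $\pi_k(\textit{bet}\,|u_i)\to1$ and $V_k(u_i)\to V(u_i)$. ∎

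*Proof of Theorem 4.* (a) Take
$$g=1/16,\qquad m=\lceil1/(1-\gamma\lambda)\rceil,\qquad p=\min\{\nu,\ (1-\gamma\lambda)/512\}.$$
Then $mp\le1/256$ and $(\gamma\lambda)^m\le1/e$. Also $\gamma^m\ge\gamma^{1+1/(1-\gamma)}\ge1/8=2g$, because $\gamma\ge1/2$. Let $\kappa_p$ be the noise index with $p$ in place of $\nu$. Then
$$\tau\ge\frac p2(1-mp)\sum_{j<m}(\gamma\lambda)^{j+1}\ge\frac{(1-\gamma)\kappa_p}4 .$$

Let $N$ be the least integer with $\gamma^{2N}\le1/2$, so that $\gamma^{2N}>1/8$. Iterating (12) gives
$$\gamma^{2N}g-v_N\ge\min\Big\{\frac{\gamma\tau}2\cdot\frac{1-\gamma^{2N}}{1-\gamma^2},\ \gamma^{2N}g-\theta\Big\}\ge\min\Big\{\frac{\kappa_p}{48},\ \frac1{256}\Big\}.$$
The same holds with the expected realized return in place of $v_N$.

It remains to check that $\kappa_p\ge\min\{1,\kappa\}/1024$. This is clear if $p=\nu$. Otherwise $\kappa_p=\gamma\lambda/(512(1-\gamma))$. For $\lambda\ge1/2$ this is at least $1/1024$. For $\lambda<1/2$ it is at least $\kappa/1024$, because then $\kappa\le2\gamma\lambda/(1-\gamma)$. Since $48\cdot1024<2^{16}$, part (a) follows.

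(b) Take $g=1-\varepsilon$, $m=1$, $p=\min\{\nu,\varepsilon/2\}$ and $N=1+\lceil8/(p\lambda\varepsilon)\rceil$. Let $\gamma$ satisfy
$$\gamma^{2N}\ge1-\varepsilon/2,\qquad1-\gamma<p\lambda\varepsilon/8.$$
Then $\theta=p$ and $p\lambda\varepsilon/2\le\tau\le p\varepsilon$. By (12), $v_i\le\max\{v_{i-1}-\tau/4,\ p\}$, so $v_{N-1}\le p$. Hence $c_N\le v_{N-1}+\tau/(2\gamma)\le\varepsilon$. Betting at $u_N$ therefore gives payoff at most $\varepsilon$ with probability $1-p$.

The avoid actor also converges to betting. Under that policy, its value at $w_i$ is at most $v_i+2(1-\gamma)$. At each $u_i$, *bet* thus beats *go* by at least $\tau/2-2(1-\gamma)>0$, and the backward induction of Lemma 6 applies.

Finally, $V^*(w_{i-1})\ge\gamma^{2N}g$ in both layers. So *bet* can have $\Delta=0$ at $u_i$ only if $c_i\ge\gamma^{2N}g-p\ge1-2\varepsilon$. A trajectory using only actions with $\Delta=0$ therefore keeps $q\ge1-2\varepsilon$ and is absorbed at a state with $r\ge1-2\varepsilon$. ∎

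## E Proof of the Hardness Theorem

An instance of Pure-Circuit has variables with values in $\{0,1,\bot\}$. Each variable is an output of exactly one gate, and there are two kinds of gate.

- A NOR gate has two inputs and one output. The output must be $1$ if both inputs are $0$, and must be $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

Finding an assignment that satisfies all gates is PPAD-complete (Deligkas et al., 2022). We encode each variable in the spread of a return whose mean is nearly fixed.

*Proof of Theorem 5.* (a) Let $\phi\in\Phi$ be non-affine. Since $\phi$ is continuous, there are $c_-<c_+$ with midpoint $c_0$ such that
$$\Gamma=\tfrac12\big(\phi(c_-)+\phi(c_+)\big)-\phi(c_0)\ne0 .$$
Fix rationals $0<p\le\nu/2$ and $0<\delta\le\lambda p|\Gamma|/20$. Let $F(\xi)=\phi(c_0)+\lambda p\Gamma\xi$. For $\xi\in[0,1]$ this is a convex combination of values of $\phi$, so it lies in $[0,1]$.

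To *pay* $c$ is to move to a fresh absorbing state, using a backup that fixes $c$ on both the transition and the loop. The return is then exactly $c$. To *probe* a state $u$ is to move to $u$ using the backup $\phi$.

Each variable becomes a state with actions $0$ and $1$ and a threshold $t\in\{0.3,0.7\}$.

- With probability $1-p-\delta$, both actions pay $c_0$.
- With probability $p$, action $0$ pays $c_0$, and action $1$ pays $c_-$ or $c_+$ with equal probability.
- With probability $\delta$, one designated action probes a uniformly chosen input of the gate that outputs this variable. The other action pays $F(t)$.

Since $p+\delta\le\nu$, the noise level is $\nu$. Only a fixed finite set of backups is used.

Given a policy, let $\xi_u=\pi(1|u)$. Outside an event of probability $\delta$, the return $Z_u$ agrees with a variable that equals each of $c_\pm$ with probability $p\xi_u/2$ and equals $c_0$ otherwise. Hence $|V^\pi(u)-c_0|\le\delta$. The expected return of probing $u$ is
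$$(1-\lambda)\phi(V^\pi(u))+\lambda\,\mathbb E\phi(Z_u),$$
which is therefore within $\delta$ of $F(\xi_u)$.

Consider a variable $v$, and let $\bar\xi$ be the average of $\xi_u$ over its inputs. The first two cases contribute equally to both action values. So the value of the probing action minus that of the other is within $\delta^2$ of $\delta\lambda p\Gamma(\bar\xi-t)$.

Put $\varepsilon=\delta\lambda p|\Gamma|/100$. If $|\bar\xi-t|\ge0.15$, this difference has the sign of $\Gamma(\bar\xi-t)$ and magnitude at least $10\varepsilon$. An $\varepsilon$-stationary policy then gives the worse action probability at most $0.1$. By choosing which action probes, we can enforce
$$\bar\xi\ge t+0.15\ \Rightarrow\ \xi_v\ge0.9,\qquad\bar\xi\le t-0.15\ \Rightarrow\ \xi_v\le0.1,$$
or the reversed rule, in which the two conclusions are exchanged.

Decode $\xi\le0.1$ as $0$, $\xi\ge0.9$ as $1$, and anything else as $\bot$.

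- For NOR, use the reversed rule with $t=0.3$. Two inputs equal to $0$ give $\bar\xi\le0.1$, and an input equal to $1$ gives $\bar\xi\ge0.45$.
- For PURIFY, use the direct rule with $t=0.3$ for one output and $t=0.7$ for the other. Both outputs copy an input in $\{0,1\}$, and every $\bar\xi$ is at distance at least $0.15$ from one of the thresholds.

Every $\varepsilon$-stationary policy therefore decodes to a solution, and the instance has linear size.

(b) For reach problems, give the variable states $r=0$, so that their backup is $\psi(v)=\gamma v$. For avoid problems, give them $q=1$, so that $\psi(v)=1-\gamma+\gamma v$.

To pay $c$, move to an absorbing state with $r=c$ (or $q=c$). The return is $\psi(c)$. To probe $u$, move to an intermediate state that leads to $u$ and has $r=\psi(1/2)$ (or $q=\psi(1/2)$). Let $\phi$ be the backup of that state. Since $\psi$ is affine, the probe has expected return $\psi(\mathbb E\phi(Y_u))$.

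Take $c_-=0$ and $c_+=1$, and define $\Gamma$ and $F$ using $\phi\circ\psi$ in place of $\phi$. Then $|\Gamma|=\gamma^2/4$. The argument of (a) applies, with all differences of action values and $\varepsilon$ multiplied by $\gamma$.

Finally, an RAA problem contains an avoid problem in its first layer, and an RR problem contains a reach problem there. Hardness carries over to both. ∎
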